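# A Short Proof of the 13/15 Bound for Clique Inference with Potts Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective labeling models often require maximizing a sum of vertex scores and a Potts potential over a large clique. The main approximation theorem of Gupta, Sarawagi and Diwan (2010) states that their α-pass algorithm achieves a tight ratio of $\frac{13}{15}$ for this task. We give a short, self-contained proof. The idea is to compare the output with the labelings obtained by merging the two or three largest classes of an optimal solution. Adding three inequalities, with one of two fixed sets of weights, then gives the bound. This removes the optimization over count sequences in the published proof, and with it an intermediate inequality that is false in general.

**Keywords:** graphical models, clique inference, Potts potential, approximation algorithms

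## 1. Introduction

In information extraction, different occurrences of a word usually deserve the same label. A collective model expresses this preference by joining the occurrences in a clique whose potential rewards agreement. A standard choice is the Potts potential, which is proportional to the sum of the squared label counts. To send a message out of such a clique, one must maximize the potential together with a score for each vertex. This task is called **clique inference**.

Two kinds of algorithms apply. The first kind treats the clique as an ordinary graph and uses graph cuts or linear programming (Boykov et al., 2001; Kleinberg and Tardos, 2002). The second works directly with the label counts. The α-pass algorithm of Gupta et al. (2007, 2010) is of this kind, and needs only one sort per label. Theorem 7 of Gupta et al. (2010) states that it always obtains $\frac{13}{15}$ of the optimal score, and that this constant is tight.

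The published argument reduces the bound to an inequality in all the label counts, whose coefficients depend on the number of labels in use. It treats that inequality by an exchange argument, a concavity argument and a differentiation. In this paper we show that the three largest counts are enough.

### 1.1 Contributions

We prove the $\frac{13}{15}$ bound for every clique size, every number of labels and all non-negative vertex scores. The new ingredient is a trade-off governed by one number $M$, the best vertex score of a constant labeling. If $M$ is large, a constant labeling is good. If $M$ is small, the large classes of the optimum are cheap to merge, since relabeling a class loses at most $M$. We add these estimates so that $M$ cancels.

The proof also closes a gap. The inequality on which the published argument rests fails for the counts $(6,6,1)$, as we explain in Section 4.1. The theorem itself is correct as stated.

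The algorithm, its sorting property and the tight example are due to Gupta et al. We prove everything that we use. As an aside, we also shorten the proof of their $\frac89$ bound for generalized α-pass.

### 1.2 Outline

Section 2 defines the problem. Section 3 describes α-pass and proves the bound. Section 4 compares the proof with earlier work, and Section 5 concludes. Appendix A verifies the tight example and the $\frac89$ bound.

## 2. Clique Inference with Potts Potentials

There are $n\ge1$ vertices and $m\ge2$ labels. For a labeling $\mathbf y=(y_1,\dots,y_n)$, the *class* of a label $\alpha$ is the set of vertices that receive it, and $n_\alpha(\mathbf y)$ is the size of that class.

**Definition 1 (Clique Inference)** *Given vertex scores $\psi_{u\alpha}\ge0$ and a parameter $\lambda>0$, find a labeling that maximizes*

$$F(\mathbf y)=\psi(\mathbf y)+\lambda\sum_{\alpha=1}^m n_\alpha(\mathbf y)^2,\qquad\text{where }\ \psi(\mathbf y)=\sum_{u=1}^n\psi_{uy_u}.$$

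We call the two terms of $F$ the vertex score and the clique score, and write $\mathbf y^*$ for an optimal labeling. The sign assumptions are those of Gupta et al. (2010).

## 3. Algorithms for Clique Inference

We first establish the one property of α-pass that we need, and then derive the approximation ratio from it.

### 3.1 α-pass Algorithm

For each label $\alpha$, the algorithm computes $r_u=\max_{\beta\ne\alpha}\psi_{u\beta}$ and sorts the vertices in decreasing order of $\psi_{u\alpha}-r_u$. For each $k\in\{1,\dots,n\}$ it forms a candidate $\hat{\mathbf y}^{\alpha k}$, in which the first $k$ vertices receive $\alpha$ and every other vertex receives its best label different from $\alpha$. The output $\hat{\mathbf y}$ is a candidate with the largest value of $F$. Ties may be broken arbitrarily.

The following is essentially Claim 5.1 of Gupta et al. (2010).

**Claim 3.1** *For every labeling $\mathbf y$ and every label $\alpha$ that it uses, $F(\hat{\mathbf y})\ge\psi(\mathbf y)+\lambda\,n_\alpha(\mathbf y)^2$.*

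**Proof** Let $S$ be the class of $\alpha$ in $\mathbf y$, and let $k=|S|$. Then

$$\psi(\mathbf y)\le\sum_u r_u+\sum_{u\in S}(\psi_{u\alpha}-r_u)\le\psi(\hat{\mathbf y}^{\alpha k}),$$

because $\hat{\mathbf y}^{\alpha k}$ selects the $k$ largest differences. The clique score of this candidate is at least $\lambda k^2$. ∎

### 3.2 Approximation Bound for Potts Potentials

**Theorem 2** *$F(\hat{\mathbf y})\ge\frac{13}{15}F(\mathbf y^*)$ on every instance, and no larger constant has this property.*

**Proof** Divide all scores by $\lambda$, so that $\lambda=1$. Number the labels so that the counts of $\mathbf y^*$ satisfy $n_1\ge n_2\ge\cdots$. Call the first three counts $a\ge b\ge c$, with $c=0$ if $m=2$. Put

$$\psi^*=\psi(\mathbf y^*),\qquad R=\sum_{i\ge4}n_i^2,\qquad M=\max_\alpha\sum_u\psi_{u\alpha}.$$

Thus $F(\mathbf y^*)=\psi^*+a^2+b^2+c^2+R$. Since the counts are sorted,

$$n^2=(a+b+c)^2+\sum_{i\ge4}n_i\Big(n_i+2\sum_{j<i}n_j\Big)\ge(a+b+c)^2+7R.$$

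Vertex scores are non-negative, so each class of $\mathbf y^*$ contributes at most $M$ to $\psi^*$, and relabeling it loses at most $M$. Apply Claim 3.1 to four labelings: the best constant labeling, $\mathbf y^*$ itself, $\mathbf y^*$ with class 2 merged into class 1, and $\mathbf y^*$ with classes 2 and 3 merged into class 1. This gives

$$
\begin{aligned}
F(\hat{\mathbf y})&\ge M+n^2\ \ge\ M+(a+b+c)^2+7R, &\qquad&(1)\\
F(\hat{\mathbf y})&\ge \psi^*+a^2, &&(2)\\
F(\hat{\mathbf y})&\ge \psi^*-M+(a+b)^2, &&(3)\\
F(\hat{\mathbf y})&\ge \psi^*-2M+(a+b+c)^2. &&(4)
\end{aligned}
$$

In each case below we add three of these so that $M$ cancels, subtract $13F(\mathbf y^*)$, and drop the term $14R-13R\ge0$. What remains is increasing in $a$, so we may replace $a$ by $b$.

*Case 1: $b\ge5c$.* The combination $2\times(1)+11\times(2)+2\times(3)$ gives

$$
\begin{aligned}
15F(\hat{\mathbf y})-13F(\mathbf y^*)&\ge2(a+b+c)^2+2(a+b)^2-2a^2-13(b^2+c^2)\\
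&\ge2(2b+c)^2-7b^2-13c^2\\
&=b^2+8bc-11c^2\ \ge\ 0.
\end{aligned}
$$

*Case 2: $b<5c$.* The combination $2\times(1)+12\times(2)+1\times(4)$ gives

$$
\begin{aligned}
15F(\hat{\mathbf y})-13F(\mathbf y^*)&\ge3(a+b+c)^2-a^2-13(b^2+c^2)\\
&\ge3(2b+c)^2-14b^2-13c^2\\
&=2(b-c)(5c-b)\ \ge\ 0.
\end{aligned}
$$

This proves the bound. Tightness follows from an instance with three equal classes, which we verify in Appendix A. ∎

### 3.3 Generalized α-pass Algorithm

Gupta et al. (2010) also allow a set of up to $q$ labels to play the role of $\alpha$. For $q=2$, the algorithm keeps all the candidates of α-pass and adds one for each pair $A$ of labels and each count $k$. It sorts the vertices in decreasing order of $\max_{\alpha\in A}\psi_{u\alpha}-\max_{\beta\notin A}\psi_{u\beta}$. The first $k$ vertices take their best label in $A$, and the others take their best label outside $A$. If $m=2$, no sorting is needed and only $k=n$ is used.

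The following is their Theorem 8. It is not needed for Theorem 2.

**Theorem 3** *The output of generalized α-pass with $q=2$ has score at least $\frac89F(\mathbf y^*)$.*

The proof is in Appendix A.

## 4. Related Work

We discuss earlier analyses of α-pass first, and then other approaches to clique potentials.

### 4.1 Earlier Analyses of α-pass

Gupta et al. (2007) introduced the algorithm and the ratio $\frac{13}{15}$. The detailed argument appears in a technical report (Gupta et al., 2009) and in Appendix A of Gupta et al. (2010). We know of no different proof.

That argument uses two lower bounds. One is Inequality 2. The other is $F(\hat{\mathbf y})\ge\psi^*/k+n^2$, where $k$ is the number of labels used by $\mathbf y^*$. It comes from a constant labeling, as does our Inequality 1. Both comparisons are therefore theirs. What we add is to retain $M$ instead of replacing it by $\psi^*/k$, and to cancel it against the merged labelings in Inequalities 3 and 4. This eliminates $k$, and the small classes can then be absorbed in one line.

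From their two bounds, Gupta et al. reduce the theorem to the assertion that

$$kn^2-\frac{13}{2}(k-1)(n_2^2+\dots+n_k^2)-n_1^2\ge0$$

for all $n_1\ge\dots\ge n_k\ge1$ with sum $n$. For the counts $(t,t,1)$, the left side equals $2(t-1)(5-t)$. This is negative for $t\ge6$, and it is not increasing in $t$, as their differentiation step requires.

A more careful calculation with the same two bounds would not be enough. Substitute the counts $(t,t,1,1)$ and $\psi^*=4t^2$. Both bounds become $5t^2+O(t)$, while $\psi^*+\sum_i n_i^2=6t^2+2$. As numerical inequalities, they therefore imply no ratio above $\frac56$.

### 4.2 Other Approaches to Clique Potentials

For the minimization form of the Potts objective on general graphs, Boykov et al. (2001) and Kleinberg and Tardos (2002) obtain a factor of 2. Our merges are special cases of the expansion moves of Boykov et al., although we apply them to the optimum and only in the analysis. Felzenszwalb (2018) gives a 2-approximation for metric labeling on complete graphs by solving problems on stars. Tarlow et al. (2012) study marginals and sampling under cardinality potentials. Our proof uses none of these results.

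## 5. Conclusions and Future Work

The $\frac13\cdot\frac{13}{5}=\frac{13}{15}$ guarantee of α-pass follows from comparing its output with four explicit labelings. The algorithm enters only through Claim 3.1, so the bound holds for any method with that property. It would be interesting to know whether merging classes also improves the ratio $\frac89$ of the generalized algorithm.

## Appendix A. Proofs

**Theorem 2 (tightness)** *For every integer $h\ge1$ there is an instance with $F(\hat{\mathbf y})\le\left(\frac{13}{15}+\frac{2}{5h}\right)F(\mathbf y^*)$.*

**Proof** We use the instance of Gupta et al. (2010), perturbed so that tie-breaking plays no role. Let $\lambda=1$, and take $n=3h$ vertices in three groups of size $h$. There is one label for each group and one private label for each vertex. A vertex scores $4h$ on its group label, $4h+1$ on its private label, and zero elsewhere. Labeling by groups shows that $F(\mathbf y^*)\ge12h^2+3h^2=15h^2$.

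Consider any candidate $\hat{\mathbf y}^{\alpha k}$. If $\alpha$ is private, its owner comes first in the sorted order and receives it. So in all cases the $3h-k$ vertices not labeled $\alpha$ take their private labels, and the clique score is at most $k^2+3h$. At most $\min(k,h)$ of the vertices labeled $\alpha$ have a non-zero score. The extra units on the private labels total at most $3h$. Hence

$$F(\hat{\mathbf y}^{\alpha k})\le4h\big(3h-k+\min(k,h)\big)+k^2+6h.$$

For $k\le h$ the right side is $12h^2+k^2+6h$. For $h\le k\le3h$ it is $13h^2-(k-h)(3h-k)+6h$. Both are at most $13h^2+6h$, as required. ∎

**Theorem 3** *The output of generalized α-pass with $q=2$ has score at least $\frac89F(\mathbf y^*)$.*

**Proof** Keep the normalization and notation of Section 3.2, and let $G$ be the score of the output. Inequalities 1 and 2 give $G\ge n^2$ and $G\ge\psi^*+a^2$.

Following Gupta et al., consider the candidate for $A=\{1,2\}$ and $k=a+b$. By the sorting argument of Claim 3.1, it maximizes the vertex score among labelings with exactly $k$ vertices labeled from $A$. Its vertex score is thus at least $\psi^*$, and its clique score is at least $(a+b)^2/2\ge2ab$. Since $\sum_{i\ge2}n_i^2\le b(n-a)$,

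$$F(\mathbf y^*)-G\le a^2+b(n-a)-\max(a^2,2ab).$$

As a function of $b$, the right side is linear on $[0,a/2]$ and on $[a/2,a]$. Its values at $0$, $a/2$ and $a$ are $0$, $a(n-a)/2$ and $a(n-2a)$. Each is at most $n^2/8\le G/8$, so $F(\mathbf y^*)\le\frac98G$. ∎
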